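# The Exact Complexity of the Inference Hierarchy in Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** An inference problem applies a sequence of sums, minimizations and maximizations to the joint form of a factor-graph. Ravanbakhsh and Greiner arranged these problems in a hierarchy, gave an upper bound for each, and proved completeness at the first level. We determine the exact complexity of the threshold problem at every level. Each sequence has a normal form, and the problem is complete under many-one reductions for the class that this normal form names. When some marginalizations have polynomial size, this class can lie arbitrarily many levels below the earlier bound. We then classify all sequences of unrestricted marginalizations on trees and on graphs of bounded treewidth, with and without a bound on the domain size. For additive and multiplicative models, a tree structure saves exactly one level, even for hidden Markov chains with constantly many states. Finally, we show that admitting products as marginalizations keeps each fixed sequence in the counting hierarchy and the general problem in PSPACE.

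## 1. Introduction

A single graphical model can be asked many questions. Summing over its variables gives a partition function, and maximizing gives a most probable state. Planning under uncertainty alternates the two operations, and an adversary adds minimization. The cost of such questions has been studied from two directions.

In artificial intelligence, they have mostly been classified one at a time. MAP inference is NP-complete [Shimony 1994], sum-product inference is PP-complete [Littman et al. 2001], and marginal MAP is $\mathrm{NP}^{\mathrm{PP}}$-complete [Park and Darwiche 2004]. On polytrees, marginal MAP is NP-complete [Park and Darwiche 2004; de Campos 2011], its max-min variant is $\Sigma_2^p$-complete [de Campos and Cozman 2005], and optimizing the value of information is $\mathrm{NP}^{\mathrm{PP}}$-complete [Krause and Guestrin 2009]. Quantified constraints remain hard on acyclic instances [Gottlob et al. 2005], but become tractable when treewidth, domain size and alternation are all bounded [Chen 2004].

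In complexity theory, whole hierarchies have been described by sequences of quantifiers [Stockmeyer 1976; Wagner 1986; Torán 1991]. These descriptions account for sequences with no sum, or with one sum in the outermost position. They do not apply directly to other sequences: a counting quantifier compares its sum with a threshold at once, whereas inference passes the sum outward and makes a single comparison at the end. Closer to inference are the rational proofs of Azar and Micali [2012], which alternate maximization with expectation and capture the counting hierarchy as a whole.

Ravanbakhsh and Greiner [2014] connected the two directions through their *inference hierarchy*. Their theorem bounds each problem by a tower of oracle classes. The tower has one NP, coNP or PP machine for each exponential marginalization, and one P machine for each polynomial marginalization. Beyond the first level they assert membership only.

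We replace that theorem by an exact classification. Section 2 fixes the problem. Section 3 proves the main result, Theorem 3.8, which gives the class for which each problem of the hierarchy is complete. Section 4 gives the corresponding classification on trees, and so identifies the sequences for which exact message passing can be efficient. Section 5 treats product marginalizations, which the original hierarchy excludes.

## 2. The problem of inference

**Definition 2.1.** A **letter** is one of $\mathrm{sum},\min,\max$, or one of the **marked** letters $\mathrm{sum}^\circ,\min^\circ,\max^\circ$. A **type** $\tau=o_M\cdots o_1\otimes$ is a word of letters followed by an **expansion** operation $\otimes\in\{\mathrm{sum},\mathrm{prod},\min,\max\}$. An instance of $\tau$ consists of:

- variables with explicitly listed finite domains, divided into **blocks** $J_1,\dots,J_M$;
- a nonempty collection of factors $f_I(x_I)$, given as tables of finite nonnegative rationals in binary;
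- a rational threshold $q$.

The block of a marked letter has at most $n$ joint assignments, where $n$ is the input length. The question is whether the **integral** satisfies
$$
\underset{x_{J_M}}{o_M}\ \cdots\ \underset{x_{J_1}}{o_1}\ \bigotimes_I f_I(x_I)\ \ge\ q .
$$

Marked letters are the polynomial marginalizations of Ravanbakhsh and Greiner. By padding, any polynomial bound on the number of assignments is equivalent to the bound $n$. We allow empty blocks, since filling a block with dummy variables only multiplies the integral by a known constant.

Multiplying all tables by a common denominator also multiplies the integral by a known constant. In upper bounds we therefore assume integer tables, so that all intermediate values are integers of polynomial length.

Marginalizations are monotone. Moreover, for every word $u$ and constant $c$,
$$
u(g+c)=u(g)+\omega c, \tag{1}
$$
where $\omega$ is the number of joint assignments to all the sum blocks of $u$.

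All reductions are polynomial-time many-one reductions. We write $[\,\cdot\,]$ for the indicator of a condition, and $\mathrm{GapP}^A$ for the class of differences of two $\#\mathrm P^A$ functions. We use two published facts, whose proofs hold relative to any oracle $A$.

- **(F1)** [Fenner et al. 1994] $\mathrm{GapP}^A$ contains the integer-valued functions of $\mathrm{FP}^A$. It is closed under subtraction, multiplication and summation over strings of polynomial length. The languages in $\mathrm{PP}^A$ are the sets $\{z:F(z)\ge1\}$ with $F\in\mathrm{GapP}^A$. For each such $F$ there is a polynomial $p$ with $2^{p(|z|)}\pm F(z)\in\#\mathrm P^A$.
- **(F2)** [Fortnow and Reingold 1996] A language that is decided in polynomial time with constantly many rounds of parallel queries to a $\mathrm{PP}^A$ language is itself in $\mathrm{PP}^A$.

## 3. The inference hierarchy

Not every letter of a type contributes to its complexity. The next definition keeps those that do.

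**Definition 3.1.** The **reduction** $\rho(u)$ of a word $u$ is the list of its unmarked letters, with equal neighbours merged into one. There is one exception: two sums are not merged if a $\min^\circ$ or a $\max^\circ$ stands between them in $u$.

The **trimmed word** of $\tau=o_M\cdots o_1\otimes$ is obtained from $o_M\cdots o_1$ by deleting the longest suffix whose letters, marked or not, all have the operation $\otimes$. The **normal form** $\nu(\tau)$ is the reduction of the trimmed word.

The class $\mathcal K(r)$ of a word $r$ of unmarked letters is P if $r$ is empty, and otherwise is given by
$$
\mathcal K(\max\, r)=\mathrm{NP}^{\mathcal K(r)},\qquad
\mathcal K(\min\, r)=\mathrm{coNP}^{\mathcal K(r)},\qquad
\mathcal K(\mathrm{sum}\; r)=\mathrm{PP}^{\mathcal K(r)} .
$$

We will show that $\tau$ is complete for $\mathcal K(\nu(\tau))$. When the class is P, "complete" means only membership.

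**Example 3.2.** The table compares this class with the bound of Ravanbakhsh and Greiner. The last token of each type is its expansion.

| Type | Earlier upper bound | Complete for |
|---|---|---|
| max°-sum-prod | $\mathrm P^{\mathrm{PP}}$ | $\mathrm{PP}$ |
| (max-sum°)$^k$-max-prod | $\Sigma^p_{k+1}$ | $\mathrm{NP}$ |
| sum-max°-sum-prod | $\mathrm{PP}^{\mathrm{PP}}$ | $\mathrm{PP}^{\mathrm{PP}}$ |
| sum-max-sum-prod | $\mathrm{PP}^{\mathrm{NP}^{\mathrm{PP}}}$ | $\mathrm{PP}^{\mathrm{NP}^{\mathrm{PP}}}$ |

### 3.1 Upper bounds

**Proposition 3.3.** *Let a fixed word $u$ be applied to a nonnegative integer function that is computable in polynomial time from the instance and the assignment. Deciding whether the result is at least $q$ is in $\mathcal K(\rho(u))$.*

*Proof.* Let $V(z)$ be the result of applying a suffix $u'$ of $u$, where $z$ encodes the instance and the values of the remaining variables. Put $r=\rho(u')$. If $r$ is empty, all letters of $u'$ are marked, and $V\in\mathrm{FP}$ by enumeration.

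Otherwise write $r=o\,r'$. We show by induction on $u'$ that there are $A\in\mathcal K(r')$ and a nonnegative integer function $g\in\mathrm{FP}^A$ such that:

- (i) if $o$ is min or max, then $V(z)=\min_y g(z,y)$ or $V(z)=\max_y g(z,y)$, respectively;
- (ii) if $o$ is sum, then $V$ is obtained from $\sum_y g(\cdot,y)$ by a fixed sequence of marked marginalizations. This sequence is empty unless a $\min^\circ$ or $\max^\circ$ precedes the first unmarked letter of $u'$.

Here $y$ ranges over the assignments to polynomially many variables.

We first check that either form puts $\{(z,q):V(z)\ge q\}$ in $\mathcal K(r)$. For (i), quantify over $y$. For (ii), $V(z)$ is the value of a tree of constant depth with polynomially many leaves, each a $\#\mathrm P^A$ value. Process the tree level by level, representing the value of each node as the sum of a known set of leaves. A sum node takes the union of the sets of its children. A min or max node selects a child after comparing all pairs of children. By (F1), these comparisons are queries to one $\mathrm{PP}^A$ language, and the queries of a level can be made in parallel. A final query compares the root with $q$, so (F2) applies.

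By binary search, it follows that $V\in\mathrm{FP}^{\mathcal K(r)}$. Now prepend one letter to $u'$.

- *A marked letter $p$, in form (i).* Since $p$ is monotone in each argument,
$$
\underset{i}{p}\ \max_y g(z,i,y)=\max_{(y_i)_i}\ \underset{i}{p}\ g(z,i,y_i),
$$
and likewise for min. The index $i$ takes polynomially many values, so the right side again has form (i).
- *A marked letter, in form (ii).* If the letter is $\mathrm{sum}^\circ$ and the sequence is empty, absorb its block into $y$. Otherwise add the letter to the sequence.
- *An unmarked letter that is merged with $o$.* Absorb its block into $y$. In form (ii) this is possible because the sequence is empty.
- *Any other unmarked letter, including the first one encountered.* Use $V\in\mathrm{FP}^{\mathcal K(r)}$ as the new function $g$. ∎

### 3.2 Lower bounds without intermediate thresholds

For hardness, the marginalizations themselves must do the work of the missing thresholds. We start from two ways of certifying an oracle computation. Both are known in substance [Torán 1991]; part (a) is Toda's description of $\#\mathrm P^{\mathrm{NP}}$ (see [Hemaspaandra and Vollmer 1995]).

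**Claim 3.4.** *Let $F\in\#\mathrm P^A$, and let $y$ range over strings of a suitable polynomial length.*

*(a) If $A\in\mathrm{NP}^B$, there is $C\in\mathrm{coNP}^B$ with $F(z)=\sum_y[(z,y)\in C]$.*

*(b) If $A\in\mathrm{PP}^B$, there is a nonnegative $G\in\mathrm{GapP}^B$ with $F(z)=\sum_y[G(z,y)=0]$.*

*Proof.* Let $y$ list, in a unique padded encoding, the nondeterministic choices of a run and one record for each oracle query. Taking the answers from the records, we can replay the run in polynomial time. Call $y$ *plausible* if it is well formed and the replayed run accepts. Each query will have exactly one correct record. Hence $F(z)$ counts the plausible $y$ whose records are all correct.

In (a), the correct record is "no" if the query has no witness, and otherwise is its lexicographically first witness. Correctness of all the records is a $\mathrm{coNP}^B$ condition.

In (b), write $A=\{a:g(a)\ge1\}$ with $g\in\mathrm{GapP}^B$. The correct record for a query $a$ is $g(a)$. Put $G(z,y)=1$ if $y$ is not plausible. Otherwise put $G(z,y)=\sum_j(g(a_j)-c_j)^2$, where $a_j$ are the replayed queries and $c_j$ their records. By (F1), $G\in\mathrm{GapP}^B$. ∎

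A **skeleton** is a word with no two equal adjacent letters, in which every marked letter is a $\min^\circ$ or $\max^\circ$ standing directly between two unmarked sums.

A skeleton $u$ **expresses** an integer function $F$ if there is a polynomial-time predicate $h(z,x)\in\{0,1\}$ such that applying $u$ to $h(z,\cdot)$ gives $F(z)+\alpha(|z|)$. Here $x$ consists of one bit for each marked letter and one string for each unmarked letter. The lengths of these strings are polynomials in $|z|$, and the integer $\alpha(|z|)$ is computable in time polynomial in $|z|$.

**Proposition 3.5.** *Let $u$ be a skeleton with $\rho(u)=o\,r'$. If $o$ is sum, then $u$ expresses every function in $\mathrm{GapP}^{\mathcal K(r')}$. Otherwise $u$ expresses the indicator of every language in $\mathcal K(o\,r')$.*

*Proof.* Let $F\in\#\mathrm P^A$ with $A\in\mathcal K(r')$. It suffices to express

- $[F>0]$ when $o=\max$;
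- $[F=0]$ when $o=\min$;
- $\sigma F$ when $o=\mathrm{sum}$, for a sign $\sigma$ that depends only on $u$.

In the last case, a gap function $F'$ is then expressed by taking $F=2^{p(|z|)}+\sigma F'$.

We use induction. Let $u'$ be the skeleton left after removing $o$ and the marked letter that follows it, if there is one. We apply the hypothesis for $u'$ to inputs $(z,y)$ or $(z,y,b)$, encoded so that their length depends only on $|z|$. The additive term is then independent of $y$ and $b$, and (1) carries it through the outer operations.

- *$u'$ is empty.* Then $F(z)=\sum_y\chi(z,y)$ for a polynomial-time predicate $\chi$. Use $\chi$ when $o$ is sum or max, and $1-\chi$ when $o$ is min.

- *$u'$ begins with min.* Replace $A$ by its complement and apply Claim 3.4(a). The resulting $C$ lies in $\mathcal K(r')$, so $u'$ expresses its indicator $\chi$. We have $\sum_y\chi=F$ and $\max_y\chi=[F>0]$.

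- *$u'$ begins with max.* Apply Claim 3.4(a). Now the complement of $C$ lies in $\mathcal K(r')$, so $u'$ expresses $1-\chi$. We have $\sum_y(1-\chi)=2^{|y|}-F$ and $\min_y(1-\chi)=[F=0]$.

- *$u'$ begins with sum.* Take $G$ from Claim 3.4(b). For a bit $b$ put
$$
H(z,y,b)=b\,\bigl(1-G(z,y)\bigr).
$$
Both $H$ and $-H$ lie in $\mathrm{GapP}^B$, so $u'$ expresses them. Since $G$ is a nonnegative integer, $\max_bH=[G=0]$. Therefore
$$
\begin{aligned}
\max_{y,b}H&=[F>0], &\qquad \min_{y,b}(-H)&=[F=0]-1,\\
\sum_y\max_bH&=F, & \sum_y\min_b(-H)&=-F .
\end{aligned}
$$
These identities cover the four possible prefixes max, min, sum-max° and sum-min°. ∎

### 3.3 From circuits to factor-graphs

Say that a type **simulates circuits** on a family of factor-graphs if the following can be done in polynomial time. Given a Boolean circuit $h(x)$, we construct

- a factor-graph of the family, with integer tables, on the bits $x$ and some new variables;
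- a division of the new variables among the blocks of the type;
- an integer $c$,

such that, for every $x$, marginalizing the new variables gives $h(x)+c$. We take circuits to consist of binary NAND gates, with the output at a gate.

**Claim 3.6.** *Let $\tau=u\,e\,u'\otimes$, where $e$ is an unmarked letter. If $e\,u'\otimes$ simulates circuits on a family, then $\tau$ is $\mathcal K(\rho(u\,e))$-hard on that family, with integer tables and thresholds.*

*Proof.* From each group of merged letters of $u\,e$ select one letter, taking $e$ from the last group. Also select one separating $\min^\circ$ or $\max^\circ$ between any two consecutive groups of sums. The selected letters form a skeleton with reduction $\rho(u\,e)$. Leave the other blocks of $u$ empty.

By Proposition 3.5 and (F1), any language in $\mathcal K(\rho(u\,e))$ equals $\{z:F(z)\ge1\}$ for some $F$ expressed by this skeleton. Given $z$, write the predicate $h(z,\cdot)$ as a circuit and simulate it. The block of $e$ receives both its bits of $x$ and its new variables. By (1), the integral is $F(z)+c'$ for an integer $c'$ computable in polynomial time. Take $q=c'+1$. ∎

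**Proposition 3.7.** *If $e$ is an unmarked letter and $e\ne\otimes$, then $e\,\otimes$ simulates circuits with binary variables and factors of arity at most three. Unless $\otimes=\mathrm{prod}$, all table entries can be taken to be 0 or 1.*

*Proof.* We use the standard encoding with one new bit $v_j$ per gate. Let $t_1,\dots,t_m$ be the indicators that the gates are evaluated correctly. For each $x$, exactly one $v$ makes all $t_j$ equal to 1, and it has $v_{\rm out}=h(x)$. Each row below follows from this fact.

| $e$ | $\otimes$ | Factors | Marginal over $v$ |
|---|---|---|---|
| sum or max | prod or min | $t_j$ and $v_{\rm out}$ | $h$ |
| min | max or sum | $1-t_j$ and $v_{\rm out}$ | $h$ |
| sum | max | $1-t_j$ and $v_{\rm out}$ | $h+2^m-1$ |
| max | sum | $t_j$ and $v_{\rm out}$ | $h+m$ |
| min | prod | $2-t_j$ and $1+v_{\rm out}$ | $h+1$ |

These are all nine pairs. ∎

### 3.4 Complexity of all inference types

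**Theorem 3.8.** *Every type $\tau$ is complete for $\mathcal K(\nu(\tau))$ under polynomial-time many-one reductions.*

*Proof.*

- *Membership.* If the innermost marginalization has the operation $\otimes$, then
$$
\bigotimes_{x_J}\bigotimes_I f_I=\bigotimes_I\Bigl(\bigotimes_{x_J}f_I\Bigr). \tag{2}
$$
Each new factor is computed from the table of $f_I$. For sums, the variables of $J\setminus I$ contribute a known multiplicity. So the blocks deleted by trimming can be eliminated in polynomial time. Proposition 3.3 then applies to the trimmed word.

- *Hardness.* Suppose $\nu(\tau)$ is nonempty, and let $e$ be the last unmarked letter of the trimmed word. By Claim 3.6, it suffices to simulate circuits with the part of $\tau$ that starts at $e$.

  If $e\ne\otimes$, leave the later blocks empty and use Proposition 3.7.

  If $e=\otimes$, the trimmed word ends in a marked letter with an operation $o\ne e$. Take the 0/1 factors $f_1,\dots,f_s$ that Proposition 3.7 gives for marginalization $e$ and expansion $o$. Put one variable $i\in\{1,\dots,s\}$ in the marked block, and leave the other blocks after $e$ empty. Define $f'_j=f_j$ when $i=j$. When $i\ne j$, let $f'_j$ be 1 if $\otimes=\min$, and 0 otherwise. Then $\bigotimes_jf'_j=f_i$, so marginalizing $i$ reproduces the expansion $o$. ∎

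## 4. Inference on trees

Belief propagation performs one marginalization efficiently on a tree. Ravanbakhsh and Greiner argue that the distributive law cannot be applied directly to two. This leaves open what other algorithms can achieve, which we now determine.

Call a type **plain** if it has no marked letters and its adjacent marginalizations are distinct. Its normal form is then its trimmed word. **Treewidth** refers to the graph in which two variables are adjacent when they share a factor.

A **chain** is a factor-graph with the shape of a hidden Markov model. It has a path of hidden variables, each with at most one binary leaf, and its factors are unary or sit on the edges. The tables may depend on the position. The values of the hidden variables are called **states**.

### 4.1 Circuits on a chain

A chain reads each bit only once, so it cannot check the gates of a circuit separately. We merge the gates into one linear form, as in the usual reductions to Subset Sum [Karp 1972].

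**Claim 4.1.** *From a circuit $h(x)$ one can compute an affine form $L_h(x,v)$ with integer coefficients, in $x$ and new bits $v$, with the following property. For every $x$, one assignment $v$ gives $L_h=h(x)$, and all others give $|L_h|\ge3$.*

*Proof.* Give gate $j$, with inputs $a_j,b_j$, an output bit $c_j$ and a slack bit $d_j$. Put
$$
\delta_j=a_j+b_j+2c_j-2-d_j\in\{-3,\dots,2\}.
$$
For given $a_j,b_j$, exactly one pair $(c_j,d_j)$ makes $\delta_j=0$, and it has $c_j=\mathrm{NAND}(a_j,b_j)$. Let $L_h=c_{\rm out}+\sum_{j\ge1}4^j\delta_j$. If some $\delta_j$ is nonzero, then the least such $j$ shows that the sum is a nonzero multiple of 4. ∎

For a form $L$ of this kind, write $\xi=(x,v)\in\{0,1\}^N$ and $L(\xi)=\sum_{i=1}^N\ell_i(\xi_i)$, with the constant term included in $\ell_1$. Let $R$ be the least power of two that exceeds every $|\ell_i(b)|$, and put $T=NR$.

**Proposition 4.2.** *For $e\in\{\min,\max\}$ and $\otimes\in\{\mathrm{prod},\min,\max\}$, the type $e$-sum-$\otimes$ simulates circuits on chains with at most 30 states.*

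*Proof.* In a chain with 0/1 tables, call a sequence of states *valid* if it makes every factor 1. Given integers $0\le g_i(b)<2^\lambda$, we first build a chain with exactly $\sum_ig_i(\xi_i)$ valid sequences.

The positions are the pairs $(i,k)$ with $1\le i\le N$ and $0\le k\le\lambda$, in lexicographic order. The states are $\mathrm{wait}_0,\mathrm{wait}_1,\mathrm{run}_0,\mathrm{run}_1$ and done. The tables impose these rules.

- Position $(i,0)$ has the leaf $\xi_i$, and its state is $\mathrm{wait}_{\xi_i}$ or done.
- From $(i,k-1)$ to $(i,k)$, a waiting state or done may stay unchanged, and either running state may pass to either running state. In addition, $\mathrm{wait}_b$ may pass to $\mathrm{run}_0$ if the binary digit of weight $2^{\lambda-k}$ in $g_i(b)$ is 1.
- From $(i,\lambda)$ to $(i+1,0)$, a waiting state may pass to either waiting state. All other states pass to done.
- The first state is not done, and the last state is not a waiting state.

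A valid sequence stops waiting exactly once, at a position $(i,k)$ whose digit is 1. It then has $2^{\lambda-k}$ continuations. This gives the required count.

Two such chains can be run together on pairs of states, which multiplies their counts. They can also be run on the disjoint union of their state sets, which adds their counts. The choices $g_i=R\pm\ell_i$ give the counts $T\pm L$, and $g_i=2T(R-\ell_i)$ gives $2T(T-L)$. So with at most $5^2+5$ states we obtain each of
$$
(T+L)(T-L)=T^2-L^2,\qquad (T+L)^2+2T(T-L)=3T^2+L^2 .
$$

Put the hidden variables in the sum block. For $\otimes\in\{\mathrm{prod},\min\}$, the sum is the number of valid sequences. For $\otimes=\max$, replace each table $f$ by $1-f$; the sum is then the number of all sequences minus the number of valid ones. In every case we can obtain either of $L^2$ and $-L^2$, up to a known additive constant.

Finally, put $v$ in the block of $e$. By Claim 4.1, $\min_vL_h^2=h$ and $\max_v(-L_{\neg h}^2)=h-1$. ∎

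When the hidden variables are maximized, the natural quantities on a chain are maxima of affine forms. These are convex, whereas an outer sum needs the indicator $[L=0]$. We obtain the indicator as a small change to a convex function whose total is known.

**Proposition 4.3.** *For $o\in\{\min,\max\}$ and any unmarked $e\ne o$, the type $e$-$o$-sum simulates circuits on chains with at most four states. Two states suffice if $e\neq\mathrm{sum}$.*

*Proof.* Let $o=\max$ first, with the hidden variables in its block. We may use negative and forbidden table entries, provided that every assignment of the leaves admits a sequence with no forbidden entry. To remove them, let $W$ be the sum, over all tables, of the largest absolute value of a permitted entry. Replacing forbidden entries by $-2W-1$ leaves the maximum unchanged. Adding a constant to each table then makes it nonnegative.

- *$e=\min$.* Take $L=L_h$. Use two states $+$ and $-$, and forbid changes of state. At the leaf $\xi_i$, the state $\pm$ collects $\pm\ell_i(\xi_i)$. The maximum is $|L_h|$, and $\min_v|L_h|=h$.

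- *$e=\mathrm{sum}$.* Take $L=L_{\neg h}$, so that $\sum_v[L=0]=h$. Write $2R=2^\lambda$. The sum block contains $v$ and the binary digits of $N$ numbers $w_i\in\{0,\dots,2R-1\}$. Put $S(w)=\sum_iw_i-T$. Say that $w$ *matches* $\xi$ if $w_i=R+\ell_i(\xi_i)$ for all $i$. Exactly one $w$ matches, and it has $S(w)=L(\xi)$.

  Use the positions $(i,k)$ with $0\le k\le\lambda$. The leaf at $(i,0)$ is $\xi_i$. For $k\ge1$, the leaf at $(i,k)$ is the $k$th digit of $w_i$. The states are $+$, $-$, $\mathrm{check}_0$ and $\mathrm{check}_1$. The only permitted change of state is between the two checking states, on the step from $(i,\lambda)$ to $(i+1,0)$.

  The state $\pm$ collects $\pm S(w)$ digit by digit, with the constant term at the first position. The state $\mathrm{check}_b$ is permitted at $(i,0)$ only if $\xi_i=b$. For $k\ge1$, it is permitted at $(i,k)$ only if the leaf equals the $k$th digit of $R+\ell_i(b)$. Checking states collect 1 at the first position and 0 elsewhere.

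  The maximum over state sequences is therefore $\max(|S(w)|,1)$ for the matching $w$, and $|S(w)|$ for every other $w$. Summing over $w$ gives
$$
\kappa+[L(\xi)=0],\qquad\text{where }\ \kappa=\sum_w|S(w)|
$$
  does not depend on $\xi$. Summing over $v$ gives $2^{|v|}\kappa+h$.

  It remains to compute $\kappa$. We have $|S|=S+2\max(-S,0)$ and $\sum_wS(w)=-N(2R)^N/2$. Also, $\sum_w\max(-S(w),0)$ is the coefficient of $\zeta^{T-1}$ in $(1-\zeta^{2R})^N/(1-\zeta)^{N+2}$. Hence
$$
\kappa=-\frac{N(2R)^N}{2}+2\sum_{0\le j<N/2}(-1)^j\binom Nj\binom{T-2Rj+N}{N+1},
$$
  which can be evaluated in polynomial time.

Now let $o=\min$. Exchange min and max in the type, and apply the construction above to $\neg h$. Negating all tables exchanges min and max again, and turns the value $(1-h)+c$ into $h-1-c$. Adding constants makes the tables nonnegative. ∎

**Proposition 4.4.** *For any word $u$, the type $u$-sum with integer tables and threshold reduces to $u$-prod on the same factor-graph.*

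*Proof.* Let there be $m$ factors, with entries at most $W\ge1$, and let $V$ be the integral. With $\omega$ as in (1), put $\varepsilon=1/(2\omega m^2W^2)$, and replace each $f_I$ by $1+\varepsilon f_I$. Since $e^s\le1+s+s^2$ for $0\le s\le1$,
$$
0\le\prod_I(1+\varepsilon f_I)-\Bigl(1+\varepsilon\sum_If_I\Bigr)\le(\varepsilon mW)^2 .
$$
By monotonicity and (1), the new integral lies between $\omega+\varepsilon V$ and $\omega+\varepsilon V+\varepsilon/2$. As $V$ and $q$ are integers, it is at least $\omega+\varepsilon q$ exactly when $V\ge q$. ∎

### 4.2 The exact limits of message passing

**Theorem 4.5.** *Let $\tau$ be a plain type with expansion $\otimes$ and normal form $r_k\cdots r_1$. Fix $t\ge1$ and $d\ge30$.*

*(a) On factor-graphs of treewidth at most $t$, $\tau$ is complete for $\mathcal K(r_k\cdots r_2)$, which is P when $k\le1$.*

*(b) If in addition every domain has at most $d$ values and $\otimes\in\{\mathrm{sum},\mathrm{prod}\}$, then $\tau$ is complete for the same class.*

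*(c) With the same two bounds and $\otimes\in\{\min,\max\}$, $\tau$ is complete for $\mathcal K(r_k\cdots r_{j+1})$, where $r_j$ is the rightmost sum. If there is no sum, $\tau$ is in P.*

*Hardness holds on trees in (a), and on chains in (b) and (c).*

*Proof.* Equation (2) only shrinks the scopes of factors, so trimming preserves both bounds. For membership we may thus assume that the word of $\tau$ is $r_k\cdots r_1$. We also use the following identity. If $U$ takes its values among $0=\theta_0<\theta_1<\dots<\theta_s$, then
$$
\sum_yU(y)=\sum_{i=1}^s(\theta_i-\theta_{i-1})\cdot\#\{y:U(y)\ge\theta_i\}. \tag{3}
$$

- *Membership in (a) and (b).* Fix all variables outside the innermost block. A tree decomposition of width $t$ can be found in linear time [Bodlaender 1996]. In seven of the nine pairs $(r_1,\otimes)$, the expansion distributes over $r_1$, and variable elimination takes polynomial time [Aji and McEliece 2000].

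  For sum-min and sum-max, apply (3) with the table entries as the $\theta_i$. It then suffices to count the assignments where all factors are at least $\theta_i$, or where all are below $\theta_i$. Both are sum-product problems on the same graph.

  Thus the innermost marginal is computable in polynomial time. Apply Proposition 3.3 to $r_k\cdots r_2$.

- *Membership in (c).* For a fixed formula of monadic second-order logic, the satisfying assignments to its free set variables can be counted in polynomial time on structures of bounded treewidth [Arnborg et al. 1991].

  Fix the blocks to the left of $r_j$. Let $U$ be the result of applying $r_{j-1}\cdots r_1\otimes$. Since these operations are all min or max, every value of $U$ is a table entry. The condition $U\ge\theta$ is obtained from the conditions $f_I\ge\theta$ by reading max as $\exists$ and min as $\forall$.

  Form a structure whose elements are the variables and the factors, with one binary relation for each argument position. Every scope lies in a bag of the tree decomposition, so arities and the treewidth of this structure are at most $t+1$. Label each variable with its block, its domain size and its fixed value, if any. Label each factor with the 0/1 table of $[f_I\ge\theta]$. The number of possible labels is constant.

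  An assignment to a block is described by $d$ sets of variables. Hence $U\ge\theta$ is a fixed monadic second-order formula whose free variables describe block $j$. By (3), its sum is computable in polynomial time, and Proposition 3.3 applies to $r_k\cdots r_{j+1}$. If there is no sum, the whole question is a fixed sentence; this case is essentially that of Chen [2004].

- *Hardness in (b).* Let $k\ge2$, and apply Claim 3.6 with $e=r_2$. Here and below, a trimmed block is left empty. If $r_1=\mathrm{sum}$, then $\otimes=\mathrm{prod}$, and Proposition 4.2 applies. Otherwise Proposition 4.3 gives hardness for $\otimes=\mathrm{sum}$, and Proposition 4.4 transfers it to $\otimes=\mathrm{prod}$.

- *Hardness in (c).* Let $j<k$, and leave all blocks to the right of $r_j$ empty. Apply Claim 3.6 and Proposition 4.2 with $e=r_{j+1}$.

- *Hardness in (a).* The cases not yet covered have $k\ge2$ and $\{r_1,\otimes\}=\{\min,\max\}$. For these we use a clause-selecting variable, as in [Park and Darwiche 2004].

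  Let $(r_1,\otimes)=(\max,\min)$. The expanded form that Proposition 3.7 gives for $r_2$-max is a DNF formula of polynomial size in the bits $\xi=(x,v)$. Build a star whose leaves are these bits and whose centre $c$ ranges over the terms of the formula. Let $f_i(c,\xi_i)$ be 0 if $\xi_i$ falsifies term $c$, and 1 otherwise. Then $\max_c\min_if_i$ is the value of the formula, so $r_2$-max-min simulates circuits on stars.

  For $(r_1,\otimes)=(\min,\max)$, use the CNF formula given for $r_2$-min, and let $f_i(c,\xi_i)$ indicate that $\xi_i$ satisfies clause $c$. In both cases Claim 3.6 completes the proof. ∎

For nonempty $r$, the class $\mathcal K(r)$ contains NP or coNP. This gives the boundary of efficient inference.

**Corollary 4.6.** *Assume $\mathrm P\ne\mathrm{NP}$. A plain type is solvable in polynomial time on trees if and only if its normal form has at most one letter. When domains have at most $d\ge30$ values, the additional tractable types are exactly those with $\otimes\in\{\min,\max\}$ and no sum other than possibly the outermost letter.*

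**Example 4.7.** Each type below is complete for the class shown.

| Type | All graphs | Trees | Trees with at most 30 states |
|---|---|---|---|
| max-sum-max-prod | $\mathrm{NP}^{\mathrm{PP}^{\mathrm{NP}}}$ | $\mathrm{NP}^{\mathrm{PP}}$ | $\mathrm{NP}^{\mathrm{PP}}$ |
| max-sum-max-min | $\mathrm{NP}^{\mathrm{PP}^{\mathrm{NP}}}$ | $\mathrm{NP}^{\mathrm{PP}}$ | $\mathrm{NP}$ |
| sum-max-sum-prod | $\mathrm{PP}^{\mathrm{NP}^{\mathrm{PP}}}$ | $\mathrm{PP}^{\mathrm{NP}}$ | $\mathrm{PP}^{\mathrm{NP}}$ |
| sum-max-min | $\mathrm{PP}^{\mathrm{NP}}$ | $\mathrm{PP}$ | $\mathrm P$ |

## 5. The hierarchy with products

Ravanbakhsh and Greiner prove that their hierarchy as a whole is PSPACE-complete. They exclude product marginalizations, because the integral can then have exponentially many digits. The threshold question remains meaningful, and standard tools for long integers extend the result to it. Let CH be the union of $\mathrm{PP},\mathrm{PP}^{\mathrm{PP}},\dots$

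**Theorem 5.1.** *Allow prod as a marginalization.*

*(a) Every fixed type is in CH, and every language in CH reduces to a fixed type on chains with at most 30 states.*

*(b) If the type is part of the input, the problem is PSPACE-complete. Hardness holds on chains with binary variables.*

*Proof.* Multiplying the tables by a common denominator $D$ multiplies the integral by $D^E$. Here $E$ is the number of joint assignments to the product blocks, multiplied by the number of factors if $\otimes=\mathrm{prod}$. After this scaling, $D^E$ and all intermediate values are integers with $2^{\mathrm{poly}(n)}$ digits.

Regard the full table of the expanded form as a string of length $2^{\mathrm{poly}(n)}$. Each of its bits is computable in polynomial time from its address. Iterated addition, iterated multiplication and comparison are in DLOGTIME-uniform $\mathrm{TC}^0$ [Hesse et al. 2002]. So each marginalization, the computation of $D^E$, and the final comparison are uniform $\mathrm{TC}^0$ operations on such strings, up to a polynomial-time change of addresses.

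If the bits of the input to such an operation are decidable in CH from their addresses, so are the bits of its output [Allender et al. 2009; Bürgisser 2009]. A fixed type uses constantly many operations, which gives membership in (a). Hardness follows from Theorem 4.5(b).

Uniform $\mathrm{TC}^0$ is contained in logarithmic space, so each operation needs $\mathrm{poly}(n)$ space. Polynomially many operations can be composed in polynomial space by recomputing input bits on demand. This gives membership in (b).

For hardness in (b), read a quantified Boolean formula as a word in min and max applied to a circuit. Append min-max-sum, and simulate the circuit by the two-state chain of Proposition 4.3. ∎

## Conclusion

This paper answers three questions about threshold queries on factor-graphs with finite nonnegative rational tables.

**(I)** *Which class captures a given sequence of marginalizations?* It is the class named by the normal form. Once the word is trimmed, a polynomial marginalization contributes a level only when it is a minimum or maximum that separates two sums.

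**(II)** *How much does a tree structure help?* It removes exactly one level. The only exception is a min or max expansion with bounded domains, where it removes everything up to and including the innermost sum.

**(III)** *Do products enlarge the hierarchy?* Its fixed levels still make up the counting hierarchy, and the general problem stays in PSPACE.

We have not determined the exact level of each type with product marginalizations, nor the complexity on trees of types with marked letters.
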